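\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}

\title{\large\bf The Joint Range of a Quadratic Mapping\\ and the Quadratic Mean%
\thanks{{\bf\emph{Mathematics Subject Classification.}} 90C20, 52A10.
{\bf\emph{Key words and phrases.}} Joint range, hidden convexity, quadratic mean, S-lemma.}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the joint range of two quadratic functions on a Hilbert space becomes convex when a two-dimensional convex cone is added to it. After a change of parameter on a line, the statement reduces to the inequality between the arithmetic and quadratic means.
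\end{abstract}

\section{Introduction}

Two quadratic forms on $\R^n$ always have a convex joint range, by a theorem of Dines \cite{Dines}. For a pair $F=(f,g)$ of quadratic functions with linear terms this is false, as $F(t)=(t,t^2)$ shows. It can be recovered under extra hypotheses, both in $\R^n$ (see \cite{Polyak}, \cite{FO}) and in Hilbert space (see \cite{Baccari}, \cite{Contino}). For the S-lemma and for Lagrangian duality, however, it is enough that the sum of the range and a suitable cone be convex, and this needs no hypothesis on $F$. The known results are as follows.

\begin{theorem}[\cite{TT}, \cite{FO}, \cite{Huy}]\label{finite}
If $F:\R^n\to\R^2$ is a quadratic map and $\cM\subset\R^n$ is an affine manifold, then $F(\cM)+\R^2_+$ is convex.
\end{theorem}

\begin{theorem}[{\cite[Theorem 3.2 and Remark 3.3]{Nguyen}}]\label{hilbert}
If $F:\cH\to\R^2$ is a quadratic map on a real Hilbert space, $\cM\subset\cH$ is an affine manifold, and $\Lambda\subset\R^2$ is the convex cone generated by two linearly independent vectors, then $F(\cM)+\Lambda$ is convex.
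\end{theorem}

The first theorem implies the second, by restriction to lines and a change of basis in $\R^2$, so proofs of both are relevant here. Theorem~\ref{finite} was stated by Tuy and Tuan \cite[Corollary 10]{TT}; gaps in the argument are discussed in \cite{FO} and \cite{Huy}. We know of three later proofs.
\begin{itemize}
\item Flores-Baz\'an and Opazo \cite[Theorem 4.17]{FO} obtain the result within a study of the sets $F(\R^n)+\R_+d$. Their treatment of a line \cite[Proposition 4.1 and Lemma 4.2]{FO} gives the shortest earlier route known to us. It sets aside the images that are points, rays or lines, computes the convex hull of the image, and solves a system of one linear and one quadratic equation.
\item Nguyen \cite{Nguyen} classifies the images of lines, proves two lemmas on the implicit equation of a parabola, and then distinguishes the possible positions of a chord relative to the cone.
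\item Huy, Hung, Nghi, Tuan and Tuyen \cite[Proposition 4.2]{Huy} divide the nonconvex pairs on a line into six cases. The main case uses a compactness argument and a theorem of the alternative from \cite{TT}.
\end{itemize}

Our contribution is a simpler proof of Theorem~\ref{hilbert}. For two convex functions, one evaluates $F$ at the weighted arithmetic mean of two given points. We show that, once the origin and orientation of the line through these points are chosen properly, the weighted \emph{quadratic} mean does the same job whenever $F$ is not affine on that line. The shape of the image and its convex hull are never examined, and no topological argument or external theorem is used.

Some ingredients have appeared before. All three proofs above restrict $F$ to a line. The decomposition of the linear coefficient in \eqref{split} below is the one used in \cite[Lemma 4.2(b3)]{FO}; here it serves to locate the new origin. Choosing the sign of a variable to suit the linear term, and then treating its square as the variable, is the device of Ben-Tal and Teboulle \cite{BT} for simultaneously diagonalizable quadratic programs.

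\section{Preliminaries}

We need only two standard facts. Throughout, $\alpha,\beta\ge0$ are weights with $\alpha+\beta=1$. The first fact is the inequality between the arithmetic and quadratic means,
\begin{equation}\label{means}
\alpha t_1+\beta t_2\le\sqrt{\alpha t_1^2+\beta t_2^2}\qquad(t_1,t_2\in\R),
\end{equation}
which holds because $\alpha t_1^2+\beta t_2^2-(\alpha t_1+\beta t_2)^2=\alpha\beta(t_1-t_2)^2\ge0$.

The second is the usual test for the convexity of a set plus a cone. By a \emph{convex cone} we mean a nonempty set closed under linear combinations with nonnegative coefficients.

\begin{lemma}\label{test}
Let $S\subset\R^2$ and let $\Lambda\subset\R^2$ be a convex cone. If every convex combination of two points of $S$ lies in $S+\Lambda$, then $S+\Lambda$ is convex.
\end{lemma}

\begin{proof}
We have $\alpha(S+\Lambda)+\beta(S+\Lambda)\subset(\alpha S+\beta S)+\Lambda\subset S+\Lambda+\Lambda\subset S+\Lambda$.
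\end{proof}

\section{The main result}

Let $\cH$ be a real Hilbert space. A \emph{quadratic map} is a pair $F=(f,g):\cH\to\R^2$ with
\[
f(x)=\langle Px,x\rangle+\langle p,x\rangle+p_0,\qquad
g(x)=\langle Qx,x\rangle+\langle q,x\rangle+q_0,
\]
for linear operators $P,Q$ on $\cH$, vectors $p,q\in\cH$ and numbers $p_0,q_0\in\R$. We fix such a map and an affine manifold $\cM\subset\cH$, which may be $\cH$ itself. The next statement contains Theorems~\ref{finite} and~\ref{hilbert}.

\begin{theorem}\label{main}
Let $\Lambda\subset\R^2$ be a convex cone containing two linearly independent vectors. Then $F(\cM)+\Lambda$ is convex.
\end{theorem}

\begin{proof}
Let $x,y\in\cM$. By Lemma~\ref{test}, it suffices to show that $\alpha F(x)+\beta F(y)\in F(\cM)+\Lambda$. The points $\ell(t)=x+t(y-x)$, $t\in\R$, lie in $\cM$, and
\[
F(\ell(t))=t^2u+tv+F(x)\qquad\text{for some }u,v\in\R^2.
\]
If $u=0$, then $\alpha F(x)+\beta F(y)=F(\alpha x+\beta y)$ and we are done. Otherwise $\Lambda$ contains a vector $b$ such that $\{u,b\}$ is a basis of $\R^2$. Write
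\begin{equation}\label{split}
v=2\kappa u+\sigma b,\qquad\text{so that}\qquad
F(\ell(t))=(t+\kappa)^2u+(t+\kappa)\sigma b+w
\end{equation}
with a constant $w\in\R^2$. Take as a new parameter $s=t+\kappa$ if $\sigma\le0$, and $s=-(t+\kappa)$ if $\sigma>0$. The point $z(s)\in\cM$ of the line with parameter $s$ then satisfies
\[
F(z(s))=s^2u-sd+w,\qquad\text{where } d=|\sigma|\,b\in\Lambda.
\]
Let $x=z(s_1)$ and $y=z(s_2)$, and put $m=\alpha s_1+\beta s_2$ and $r=\sqrt{\alpha s_1^2+\beta s_2^2}$. Since $r\ge m$ by \eqref{means},
\[
\alpha F(x)+\beta F(y)=r^2u-md+w=F(z(r))+(r-m)d\in F(\cM)+\Lambda.\qedhere
\]
\end{proof}

\begin{remark}
The inner product served only to define $F$. The proof applies unchanged to any map from a real affine space to $\R^2$ that is a polynomial of degree at most two on each line. The hypothesis on the cone cannot be dropped: for $F(t)=(t,-t^2)$ and $\Lambda=\R_+(0,1)$, the set $F(\R)+\Lambda=\{(\xi,\eta):\eta\ge-\xi^2\}$ is not convex.
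\end{remark}

As in \cite{Nguyen}, the theorem yields the S-lemma (see \cite{Yakubovich}, \cite{PT}) in Hilbert space. We include the usual separation argument.

\begin{corollary}[{\cite[Corollary 3.4]{Nguyen}}]
Suppose that $g(x^*)<0$ for some $x^*\in\cM$. Then the following are equivalent:
\begin{itemize}
\item[(i)] $f(x)\ge0$ for every $x\in\cM$ with $g(x)\le0$;
\item[(ii)] there is $\lambda\ge0$ such that $f+\lambda g\ge0$ on $\cM$.
\end{itemize}
\end{corollary}

\begin{proof}
Clearly (ii) implies (i). If (i) holds, the convex set $F(\cM)+\R^2_+$ misses the open negative quadrant. Separating these two sets gives $(\mu,\nu)\in\R^2_+\setminus\{0\}$ with $\mu f+\nu g\ge0$ on $\cM$. Evaluation at $x^*$ rules out $\mu=0$, so we may take $\lambda=\nu/\mu$.
\end{proof}

We also recover the convexity statement of the relaxed Dines theorem of Flores-Baz\'an and C\'arcamo \cite{FC}; compare \cite[Corollary 3.5]{Nguyen}. Here $\R^2_{++}$ is the open positive quadrant and $\operatorname{cone}S=\bigcup_{t\ge0}tS$.

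\begin{corollary}
For every $\rho\in\R$, the set $\operatorname{cone}\bigl(F(\cM)-\rho(1,0)+\R^2_{++}\bigr)$ is convex.
\end{corollary}

\begin{proof}
The set $F(\cM)+\R^2_{++}=(F(\cM)+\R^2_+)+\R^2_{++}$ is a sum of two convex sets. Translating it and passing to the generated cone preserve convexity.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Baccari} A. Baccari, B. Samet, \emph{An extension of Polyak's theorem in a Hilbert space}, J. Optim. Theory Appl. 140 (2009), 409--418.

\bibitem{BT} A. Ben-Tal, M. Teboulle, \emph{Hidden convexity in some nonconvex quadratically constrained quadratic programming}, Math. Program. 72 (1996), 51--63.

\bibitem{Contino} M. Contino, G. Fongi, S. Muro, \emph{Polyak's theorem on Hilbert spaces}, Optimization 73 (2024), 953--967.

\bibitem{Dines} L. L. Dines, \emph{On the mapping of quadratic forms}, Bull. Amer. Math. Soc. 47 (1941), 494--498.

\bibitem{FC} F. Flores-Baz\'an, G. C\'arcamo, \emph{A geometric characterization of strong duality in nonconvex quadratic programming with linear and nonconvex quadratic constraints}, Math. Program. 145 (2014), 263--290.

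\bibitem{FO} F. Flores-Baz\'an, F. Opazo, \emph{Characterizing the convexity of joint-range for a pair of inhomogeneous quadratic functions and strong duality}, Minimax Theory Appl. 1 (2016), 257--290. Statement numbers refer to the preprint version, arXiv:1508.01612.

\bibitem{Huy} N. Q. Huy, N. H. Hung, T. V. Nghi, H. N. Tuan, N. V. Tuyen, \emph{Hidden convexity of quadratic systems and its application to quadratic programming}, arXiv:2601.13511 (2026).

\bibitem{Nguyen} H.-Q. Nguyen, \emph{The joint range of quadratic mapping on Hilbert space}, arXiv:2512.06437 (2025).

\bibitem{PT} I. P\'olik, T. Terlaky, \emph{A survey of the S-lemma}, SIAM Rev. 49 (2007), 371--418.

\bibitem{Polyak} B. T. Polyak, \emph{Convexity of quadratic transformations and its use in control and optimization}, J. Optim. Theory Appl. 99 (1998), 553--583.

\bibitem{TT} H. Tuy, H. D. Tuan, \emph{Generalized S-lemma and strong duality in nonconvex quadratic programming}, J. Global Optim. 56 (2013), 1045--1072.

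\bibitem{Yakubovich} V. A. Yakubovich, \emph{The S-procedure in nonlinear control theory}, Vestnik Leningrad Univ. Math. 4 (1977), 73--93 (Russian original 1971).

\end{thebibliography}

\end{document}
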